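# A Single Convex Penalty Competes with Oracle Tuning of Arbitrary Convex Penalties in Gaussian Functional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition-based functional ridge regression uses the data to decide which predictors are penalized lightly and how strong the penalty is. Both decisions can make the fit discontinuous. This paper shows that one fixed convex penalty can take their place, at the cost of a constant factor and a logarithmic remainder, and that this holds for arbitrary convex penalties. We consider prediction risk under any fixed design, with $n$ Gaussian errors of known variance $\sigma^2$. Take a countable family of convex penalties with weights satisfying $\sum_m e^{-\Delta_m}\le1$. We prove that there is a single convex penalty whose risk, at every mean vector $\mu$, is at most five times the risk of any member $m$ at its best tuning parameter, plus $4\sigma^2\Delta_m$, plus a term of order $\sigma^2\{1+\log(n+\|\mu\|^2/\sigma^2)\}$. Up to constants, the same penalty competes with every data-driven tuning and selection rule. In the worst case, no estimator can avoid the term $\log n$, and no convex penalty can avoid the term in $\|\mu\|$ or bring the leading factor below two. The proof uses optimal transport. It establishes that the penalty exists and does not give an efficient algorithm.

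## 1. Introduction

Penalized least squares is the standard way to fit a regression with many correlated predictors. It is especially important in the scalar-on-function model

$$
y_i=\sum_{j=1}^p\int_{\mathcal T}z_{ij}(t)\beta_j(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$

where every predictor contributes a block of basis coefficients and different blocks may be almost collinear.

Ashraf, Shah and Javed (2026) divide the predictors in (1) into a dominant and a weak group and penalize the groups at different levels. Their aim is to obtain the benefit of a well-chosen sub-model without the instability of discrete selection, a concern that goes back to Breiman (1996). A fixed convex penalty is indeed stable, since its fitted values are a 1-Lipschitz function of the response. In practice, however, the partition is found by thresholding and the penalty level by generalized cross-validation (GCV), and these steps forfeit the guarantee. This raises the question of whether a fixed convex penalty can itself adapt to both choices.

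Existing theory mostly adapts by leaving the class of convex penalized estimators. For ordered linear smoothers, Kneip (1994) analyzed selection by Mallows' criterion, and Bellec and Yang (2020) obtained regret $O(\sigma^2)$ by aggregation. Leung and Barron (2006) mixed least squares projections with data-dependent weights. For finite lists of nonlinear Lipschitz estimators, Bellec and Zhang (2021) studied selection by Stein's unbiased risk estimate.

The closest precedent inside the convex class is SLOPE (Bogdan et al., 2015). Under conditions on the design, this one norm attains the sparse minimax rate that the Lasso attains with sparsity-dependent tuning (Su and Candès, 2016; Bellec, Lecué and Tsybakov, 2018). Other results identify obstacles. A fixed Lasso parameter cannot suit all sparsity levels (Bellec, 2018). Separable penalties predict poorly on some collinear designs (Zhang, Wainwright and Jordan, 2017), and combining norms need not combine their strengths (Oymak et al., 2015). Convex penalties can also fall short of the best known algorithms in proportional asymptotics (Celentano and Montanari, 2022; Tan, Yang and Rush, 2026).

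Our main contribution is that every convex penalty, and every countable family of them, has a convex counterpart that needs no tuning. For Gaussian errors of known variance, its prediction risk matches the oracle-tuned risk up to a constant factor, the usual weight term, and a logarithmic remainder. The comparison holds at each mean vector and on every design. The candidates may be ridge, Lasso, group Lasso, total variation or nuclear norm penalties, shape constraints, or any other convex penalties. To our knowledge, no result of this generality has been published, even for a single regularization path.

Section 2 specifies the estimators and describes the construction. Section 3 states the oracle inequalities and lower bounds. Section 4 applies them to partition-based estimators, Section 5 discusses computation, and Section 6 concludes. All proofs are in the Appendix.

## 2. Model Specification and Methodology

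Expanding each $\beta_j$ in $K$ basis functions gives a design $Z=[Z_1,\dots,Z_p]\in\mathbb R^{n\times pK}$ and coefficients $b=(b_1,\dots,b_p)$. We write $y=\mu+\varepsilon$. The mean $\mu$ need not lie in the range of $Z$, so the basis approximation error is included. For a convex penalty $\Omega$, define

$$
\hat b_\Omega\in\arg\min_b\Big\{\tfrac12\|y-Zb\|^2+\Omega(b)\Big\},\qquad \mathcal R(\Omega,\mu)=\mathbb E\|Z\hat b_\Omega-\mu\|^2. \tag{2}
$$

The fitted vector $Z\hat b_\Omega$ is unique. The regularization path of $\Omega$ consists of the estimators $\hat b_{\lambda\Omega}$, $\lambda>0$.

Given block penalties $\omega_1,\dots,\omega_p$, a dominant set $S\subseteq\{1,\dots,p\}$ and a ratio $c\in[1,\infty]$, put

$$
\Omega_{S,c}(b)=\sum_{j\in S}\omega_j(b_j)+c\sum_{j\notin S}\omega_j(b_j). \tag{3}
$$

The value $c=\infty$ stands for the constraint $b_j=0$ for $j\notin S$. With quadratic roughness penalties $\omega_j$, the cases $c=1$, $1<c<\infty$ and $c=\infty$ give the estimators FRE, FRFM and FRSM of Ashraf et al. (2026).

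Our building block is an estimator whose residuals are exactly Gaussian under a prior. Take $\sigma=1$ and a finitely supported prior on $\mu$. Let $T$ be the optimal transport map from the marginal law of $y$ to $N(0,I)$. By Caffarelli's contraction theorem, $y-T(y)$ is a convex penalized least squares fit.

To compare this fit with a candidate, we average $T$ with a smoothed version of the candidate's residual map. The average defines a new density for $y$. If the candidate had much smaller risk, that density would have a much larger expected log-likelihood than the true marginal density, which is impossible.

Along a regularization path, the new density depends on $\lambda$ and hence on the unknown mean. We show that the resulting gain in likelihood is at most the cost of encoding one real number to polynomial accuracy. A minimax argument then removes the prior.

## 3. Theoretical Properties of the Combined Penalty

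### 3.1 Regularity conditions

**(A1) Errors.** The design $Z$ is fixed, and $\varepsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$ known.

**(A2) Candidates.** The family $\{\Omega_m\}$ is nonempty and countable. Each $\Omega_m:\mathbb R^{pK}\to(-\infty,\infty]$ is proper and convex. The minimum in (2) with penalty $\lambda\Omega_m$ is attained for all $y$ and all $\lambda>0$.

**(A3) Weights.** The real numbers $\Delta_m$ satisfy $\sum_m e^{-\Delta_m}\le1$.

Nothing is assumed about the rank, eigenvalues or correlations of $Z$. We write

$$
L(\mu)=1+\log\big(n+\|\mu\|^2/\sigma^2\big),
$$

and $C$ denotes an absolute constant that may change between occurrences.

### 3.2 Oracle Inequalities

**Theorem 1 (One penalty for all regularization paths).** *Under (A1)–(A3), there is a closed proper convex penalty $\Phi$, depending only on $Z$, $\sigma$ and $\{(\Omega_m,\Delta_m)\}$, such that $\hat b_\Phi$ exists for every $y$ and, for every $\mu\in\mathbb R^n$,*

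$$
\mathcal R(\Phi,\mu)\le\inf_m\Big\{5\inf_{\lambda>0}\mathcal R(\lambda\Omega_m,\mu)+4\sigma^2\Delta_m\Big\}+\sigma^2\{28L(\mu)+46\}.
$$

For a single path one takes $\Delta=0$. The infimum runs over the whole half-line, and the remainder depends neither on the penalty nor on the location of the best $\lambda$. When the candidates have no free parameter, the remainder disappears.

**Theorem 2 (One penalty for a countable family).** *Under (A1)–(A3), there is a closed proper convex penalty $\Phi_0$, depending on the same quantities, such that for every $\mu\in\mathbb R^n$,*

$$
\mathcal R(\Phi_0,\mu)\le4\inf_m\big\{\mathcal R(\Omega_m,\mu)+\sigma^2\Delta_m\big\}.
$$

A data-driven choice of $(m,\lambda)$ can outperform every fixed choice. The next result shows that $\Phi$ competes with all such choices as well.

**Theorem 3 (Comparison with every tuning rule).** *Under (A1)–(A3), the penalty of Theorem 1 satisfies*

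$$
\mathcal R(\Phi,\mu)\le C\Big\{\mathbb E\big\|Z\hat b_{\hat\lambda\Omega_{\hat m}}-\mu\big\|^2+\sigma^2\,\mathbb E\Delta_{\hat m}+\sigma^2L(\mu)\Big\}
$$

*for every $\mu$ and every measurable rule $y\mapsto(\hat m,\hat\lambda)$ with $0<\hat\lambda<\infty$. The rule may depend on $\mu$.*

**Remark 1.** The map $y\mapsto Z\hat b_\Phi$ is 1-Lipschitz. By Gaussian concentration, $\|Z\hat b_\Phi-\mu\|\le\mathcal R(\Phi,\mu)^{1/2}+\sigma t$ with probability at least $1-e^{-t^2/2}$, for every $t>0$.

### 3.3 Lower Bounds

Each loss in Theorem 1 occurs already for a single path.

**Theorem 4 (Necessity of the losses).** *Let $\sigma=1$ and $Z=I_n$. Write $\mathcal R^*(\mu)=\inf_{\lambda>0}\mathcal R(\lambda\Omega,\mu)$, and let $R(f,\mu)=\mathbb E\|f(y)-\mu\|^2$ for an estimator $f$.*

*(a) For all large $n$, there is a closed convex $\Omega$ such that every estimator $f$ has a mean $\mu$ with*
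$$\|\mu\|^2\le\log n,\qquad \mathcal R^*(\mu)\le2,\qquad R(f,\mu)\ge\tfrac1{40}\log n.$$

*(b) For every $A\ge1$ there is $c_A>0$ with the following property. For all large $n$, there is a closed convex $\Omega$ such that every 1-Lipschitz $f$ has a mean $\mu$ with*
$$L(\mu)\le3n,\qquad R(f,\mu)\ge A\,\mathcal R^*(\mu)+c_An.$$

*(c) Let $\Omega(b)=\|b\|^2/2$, and let $A,B\ge0$ be constants. If for every $n$ some 1-Lipschitz $f$ satisfies $R(f,\mu)\le A\,\mathcal R^*(\mu)+BL(\mu)$ for all $\mu$, then $A\ge2$.*

Part (a) shows that the dimension-free tuning bounds for ordered linear smoothers do not extend to general convex penalties. When $\|\mu\|^2/\sigma^2$ is at most polynomial in $n$, the fixed penalty $\Phi$ therefore has the smallest worst-case order of remainder available to any estimator. Part (b) shows that a convex penalty cannot dispense with the dependence on $\|\mu\|$. Part (c) places the best leading constant in Theorem 1 between 2 and 5.

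## 4. Application to Partition-Based Estimators

We now return to (3). Put $\chi(c)=\log(1+\log c)$ for finite $c$, and $\chi(\infty)=0$. The term $|S|\log(ep/|S|)$ is read as zero when $S$ is empty.

**Corollary 1 (Unknown partition and penalty levels).** *Assume (A1). Let each $\omega_j$ be convex and nonnegative with $\omega_j(0)=0$, and suppose the minimum in (2) is attained for all penalties $\lambda\Omega_{S,c}$ and all $y$. There is one convex penalty $\Phi$ such that, for every $\mu$,*

$$
\mathcal R(\Phi,\mu)\le\inf_{S,\,c,\,\lambda}\Big\{6\,\mathcal R(\lambda\Omega_{S,c},\mu)+C\sigma^2\Big(|S|\log\frac{ep}{|S|}+\chi(c)\Big)\Big\}+C\sigma^2L(\mu).
$$

Thus one 1-Lipschitz fit competes with FRE, FRFM and FRSM, each given its best partition and penalty levels. The same holds when roughness penalties are replaced by non-quadratic ones. For a fixed ratio, such as the value $c=25$ used by Ashraf et al. (2026), Theorem 3 also gives a direct comparison with adaptive ridge partitioning followed by GCV.

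Although $\chi(c)$ grows very slowly, it cannot be omitted for general block penalties. In particular, Theorem 1 does not extend to two unrestricted tuning parameters.

**Proposition 1 (Two unrestricted levels).** *Let $\sigma=1$ and $n\ge3$. There are a design with $p=2$ and $K=2^{n-2}$, and block penalties as in Corollary 1, such that every estimator $f$ has a mean $\mu$ with*

$$
\|\mu\|^2\le n,\qquad\inf_{1\le c<\infty,\ \lambda>0}\mathcal R(\lambda\Omega_{\{1\},c},\mu)\le13,\qquad R(f,\mu)\ge0.15\,(n-2).
$$

## 5. Computational Considerations

The penalty $\Phi$ is determined before the response is observed, and the fit then solves a convex problem. However, $\Phi$ is obtained from transport maps by separation and compactness, and we give no efficient way to evaluate it. The explicit constants have not been optimized. The results describe what convex penalization can achieve statistically, and they leave open which families admit a computable version.

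## 6. Conclusions

For fixed-design prediction with Gaussian errors of known variance, adaptation to a partition and a penalty level is compatible with the stability of a fixed convex penalty. This holds under arbitrary multicollinearity and for arbitrary convex candidates. The price is a constant factor, the weight of the candidate, and a logarithmic remainder whose order cannot be improved in general. Efficient constructions, unknown error distributions and the exact leading constant remain open.

## Appendix A. Proofs of Theorems 1–3

### A.1 Reduction and notation

By rescaling, take $\sigma=1$. Let $\psi_m$ be the lower semicontinuous hull of $x\mapsto\inf\{\Omega_m(b):Zb=x\}$ on the range of $Z$. By (A2) it is closed, proper and convex. Taking the hull does not change the minimum in (2). Hence $Z\hat b_{\lambda\Omega_m}$ is obtained by projecting $y$ onto the range of $Z$ and applying

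$$
\operatorname{prox}_{\lambda\psi_m}(y)=\arg\min_x\Big\{\tfrac12\|y-x\|^2+\lambda\psi_m(x)\Big\}.
$$

The component of $\mu$ orthogonal to this range adds the same amount to every loss. Replacing $n$ by the rank of $Z$, and $\mu$ by its projection, can only decrease $L(\mu)$. We may therefore assume $Z=I_n$, construct a closed convex $\phi$, and set $\Phi(b)=\phi(Zb)$.

Let $\mathcal P$ be the set of proximal maps of closed proper convex functions. By Moreau (1965), it is exactly the set of 1-Lipschitz gradients of convex functions, and $f\in\mathcal P$ if and only if $\mathrm{id}-f\in\mathcal P$. In particular, $\mathcal P$ is convex and closed under locally uniform limits.

Let $\xi,\zeta$ be independent standard Gaussian vectors, with density $\gamma$. The symbol $\mathbb E_\mu$ refers to $y=\mu+\xi$, and $R(f,\mu)=\mathbb E_\mu\|f(y)-\mu\|^2$. For a Lipschitz map $F$ with Jacobian $DF$, put

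$$
q_F(y)=\gamma(F(y))\det DF(y).
$$

Finally, fix $s=(4\log2)^{1/2}$ and $\kappa=(1+s^2)^{1/2}$, so that $\kappa^2<4$. For closed proper convex $\psi$, define

$$
g_\psi(y)=\mathbb E\operatorname{prox}_{\kappa\psi}(y+s\zeta).
$$

This is a smooth element of $\mathcal P$, so $Dg_\psi$ is symmetric and $0\preceq Dg_\psi\preceq I$.

### A.2 Preliminary lemmas

**Lemma 1 (Transport estimator).** *Let $\bar q$ be a finite mixture of translates of $\gamma$. There is a convex $h$ with $h(0)=0$ such that $T=\nabla h$ is 1-Lipschitz and $q_T=\bar q$ almost everywhere. In particular, $f=\mathrm{id}-T\in\mathcal P$.*

*Proof.* Brenier (1991) gives a gradient $T$ of a convex function that transports $\bar q$ to $\gamma$. The Jacobian equation $q_T=\bar q$ holds almost everywhere by McCann (1997).

We use the contraction theorem of Caffarelli (2000) in the form stated by Chewi and Pooladian (2023, Theorem 1): the Brenier map from a smooth density $e^{-V}$ to a smooth density $e^{-W}$ is 1-Lipschitz if $\nabla^2V\preceq I\preceq\nabla^2W$. Here $\nabla^2W=I$, and $-\nabla^2\log\bar q(y)$ equals $I$ minus the posterior covariance of the mixture centre. ∎

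**Lemma 2 (From average to pointwise bounds).** *Let $\{(\mu_i,B_i)\}$ be a nonempty family in $\mathbb R^n\times\mathbb R$. Suppose that for every finitely supported probability vector $w$, some $f\in\mathcal P$ satisfies $\sum_iw_iR(f,\mu_i)\le\sum_iw_iB_i$. Then some $f\in\mathcal P$ satisfies $R(f,\mu_i)\le B_i$ for all $i$.*

*Proof.* Fix a finite index set $\mathcal I$ and $\eta>0$. Since $\mathcal P$ and $R(\cdot,\mu)$ are convex, so is the set

$$
\big\{v\in\mathbb R^{\mathcal I}:\text{ for some }f\in\mathcal P,\ v_i\ge R(f,\mu_i)-B_i\text{ for all }i\in\mathcal I\big\}.
$$

If it missed $(-\infty,\eta)^{\mathcal I}$, separation would give a probability vector $w$ with $\sum_iw_i\{R(f,\mu_i)-B_i\}\ge\eta$ for all $f\in\mathcal P$, contrary to the hypothesis.

Thus the sets $\{f\in\mathcal P:R(f,\mu_i)\le B_i+\eta\}$, indexed by $i$ and $\eta>0$, have the finite intersection property. Each is compact for locally uniform convergence. This follows from the bound $\|f(\mu)-\mu\|\le R(f,\mu)^{1/2}+\sqrt n$, the Arzelà–Ascoli theorem and Fatou's lemma. Their intersection is therefore nonempty. ∎

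The next lemma scales the penalty together with the noise, a device familiar from proximal denoising (Oymak and Hassibi, 2016).

**Lemma 3 (Smoothing).** *For every closed proper convex $\psi$ and every $\mu$,*

$$
R(g_\psi,\mu)+s^2\,\mathbb E_\mu\|Dg_\psi\|_F^2\le\mathbb E\|\operatorname{prox}_{\kappa\psi}(\mu+\kappa\xi)-\mu\|^2\le\kappa^2R(\operatorname{prox}_\psi,\mu).
$$

*Proof.* Fix $y$ and put $v=\operatorname{prox}_{\kappa\psi}(y+s\zeta)-\mu$. Then $\mathbb Ev=g_\psi(y)-\mu$, and Gaussian integration by parts gives $\mathbb E[v\zeta^\top]=sDg_\psi(y)$. Bessel's inequality for the orthonormal variables $1,\zeta_1,\dots,\zeta_n$ yields

$$
\|g_\psi(y)-\mu\|^2+s^2\|Dg_\psi(y)\|_F^2\le\mathbb E\|v\|^2.
$$

Since $\xi+s\zeta$ has the law of $\kappa\xi$, the first inequality follows.

For the second, put $u=\operatorname{prox}_\psi(\mu+\xi)-\mu$ and $u'=\operatorname{prox}_{\kappa\psi}(\mu+\kappa\xi)-\mu$. Then $\xi-u\in\partial\psi(\mu+u)$ and $\xi-u'/\kappa\in\partial\psi(\mu+u')$. Monotonicity of $\partial\psi$ gives $\langle u-u'/\kappa,\,u'-u\rangle\ge0$. By Cauchy–Schwarz,

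$$
(\|u'\|-\|u\|)(\|u'\|-\kappa\|u\|)\le0,
$$

so $\|u'\|\le\kappa\|u\|$. ∎

**Lemma 4 (A matrix inequality).** *For symmetric $J\succ0$, put $H(J)=\operatorname{tr}J-\log\det J-n$. If $0\preceq A\preceq I$, then*

$$
H\big(\tfrac12(J+I-A)\big)\le H(J)+(\log2)\|A\|_F^2.
$$

*Proof.* Let $B=I-A$ and $J_t=(1-t)J+tB$ for $0\le t\le\frac12$. Since $\dot J_t=(B-J_t)/(1-t)$,

$$
(1-t)\frac d{dt}H(J_t)=\operatorname{tr}B+n-\operatorname{tr}J_t-\operatorname{tr}(J_t^{-1}B).
$$

Expanding $\|J_t^{1/2}-J_t^{-1/2}B^{1/2}\|_F^2\ge0$ gives $\operatorname{tr}J_t+\operatorname{tr}(J_t^{-1}B)\ge2\operatorname{tr}B^{1/2}$. The right side of the display is therefore at most $\|I-B^{1/2}\|_F^2$. This is at most $\|A\|_F^2$, because $0\le1-\sqrt{1-a}\le a$ on $[0,1]$. Divide by $1-t$ and integrate. ∎

Identity (5) below is the computation underlying the transportation inequality of Talagrand (1996). We apply it to two different maps and subtract.

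**Lemma 5 (Risk and likelihood).** *Let $\bar q,T,f$ be as in Lemma 1, let $\psi$ be closed, proper and convex, and let $0<\delta<1$. Define*

$$
F=\tfrac12\{T+\mathrm{id}-(1-\delta)g_\psi\}. \tag{4}
$$

*Then $F$ is a bi-Lipschitz bijection of $\mathbb R^n$, and $q_F$ is a probability density. For every $\mu$,*

$$
R(f,\mu)\le\kappa^2R(\operatorname{prox}_\psi,\mu)+\delta\|\mu\|^2+4\,\mathbb E_\mu\log\frac{q_F(y)}{\bar q(y)}.
$$

*Proof.* The map $F$ is Lipschitz and is the gradient of a $\delta/2$-strongly convex function. It is therefore a bi-Lipschitz bijection, and $\int q_F=1$ by change of variables.

For $G\in\{T,F\}$, the function $\log\det DG$ has at most quadratic growth. For $T$ this follows from $q_T=\bar q$, and for $F$ the function is bounded. Integration by parts gives $\mathbb E_\mu\langle G(y),\xi\rangle=\mathbb E_\mu\operatorname{tr}DG$. Hence

$$
2\,\mathbb E_\mu\log\frac{\gamma(\xi)}{q_G(y)}=\mathbb E_\mu\|G(y)-\xi\|^2+2\,\mathbb E_\mu H(DG). \tag{5}
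$$

Put $\tilde g=(1-\delta)g_\psi$. We have $T(y)-\xi=\mu-f(y)$, and $F(y)-\xi$ is the average of $\mu-f(y)$ and $\mu-\tilde g(y)$. Subtract (5) for $F$ from (5) for $T$. Convexity of the squared norm and Lemma 4 give

$$
2\,\mathbb E_\mu\log\frac{q_F}{\bar q}\ge\tfrac12R(f,\mu)-\tfrac12R(\tilde g,\mu)-2(\log2)\,\mathbb E_\mu\|D\tilde g\|_F^2.
$$

Finally, $R(\tilde g,\mu)\le R(g_\psi,\mu)+\delta\|\mu\|^2$ by convexity, and $\|D\tilde g\|_F\le\|Dg_\psi\|_F$. Since $s^2=4\log2$, Lemma 3 completes the proof. ∎

The last lemma shows that $F(y)$ and one real number determine $y$, even when the tuning parameter is unknown.

**Lemma 6 (Inversion along a path).** *Let $F_\lambda$ be the map (4) with $\psi$ replaced by $\lambda\psi$. There are continuous functions $a_\lambda:\mathbb R^n\to\mathbb R$ with the following properties.*

*(i) If $F_\lambda(y)=F_{\lambda'}(y')$, then $\frac\delta2\|y-y'\|^2\le|a_\lambda(y)-a_{\lambda'}(y')|$.*

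*(ii) For all $\lambda>0$ and $\mu$, we have $\mathbb E_\mu|a_\lambda(y)|\le8\{n+\|\mu\|^2+R(\operatorname{prox}_{\lambda\psi},\mu)\}$.*

*Proof.* For fixed $y$, let $x=\operatorname{prox}_{\kappa\lambda\psi}(y+s\zeta)$ and define

$$
Q_\lambda(y)=\tfrac12\mathbb E\|y+s\zeta-x\|^2,\qquad\Psi_\lambda(y)=\kappa\,\mathbb E\psi(x),\qquad M_\lambda=Q_\lambda+\lambda\Psi_\lambda.
$$

The function $M_\lambda$ is a Gaussian average of a Moreau envelope. It is finite and convex, with gradient $\mathrm{id}-g_{\lambda\psi}$. Since $Q_\lambda$ is finite, so is $\Psi_\lambda$. Using the minimizer for $\lambda'$ as a competitor at $\lambda$ gives

$$
M_\lambda\le Q_{\lambda'}+\lambda\Psi_{\lambda'}. \tag{6}
$$

With $h$ from Lemma 1, set

$$
a_\lambda(y)=h(y)+\tfrac\delta2\|y\|^2-2\langle F_\lambda(y),y\rangle+(1-\delta)Q_\lambda(y).
$$

(i) Let $z=F_\lambda(y)=F_{\lambda'}(y')$. The function

$$
h+\tfrac\delta2\|\cdot\|^2-2\langle z,\cdot\rangle+(1-\delta)M_\lambda
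$$

is $\delta$-strongly convex with gradient $2(F_\lambda-z)$, so $y$ minimizes it. Likewise, $y'$ minimizes the corresponding function for $\lambda'$.

Put $a=a_\lambda(y)$ and $v=(1-\delta)\Psi_\lambda(y)$, define $a'$ and $v'$ similarly, and let $d=\frac\delta2\|y-y'\|^2$. Strong convexity and (6) give

$$
a'+\lambda v'\ge a+\lambda v+d,\qquad a+\lambda'v\ge a'+\lambda'v'+d.
$$

Multiply the first inequality by $\lambda'$, the second by $\lambda$, and add:

$$
(\lambda'-\lambda)(a'-a)\ge(\lambda+\lambda')\,d. \tag{7}
$$

Since $|\lambda'-\lambda|\le\lambda+\lambda'$, this proves (i).

(ii) Substituting (4) gives

$$
a_\lambda(y)=\{h(y)-\langle T(y),y\rangle\}-(1-\tfrac\delta2)\|y\|^2+(1-\delta)\{\langle g_{\lambda\psi}(y),y\rangle+Q_\lambda(y)\}.
$$

The first bracket has absolute value at most $\|y\|^2/2$, because $h(0)=0$ and $\nabla h$ is 1-Lipschitz. Thus $|a_\lambda(y)|\le2\|y\|^2+\frac12\|g_{\lambda\psi}(y)\|^2+Q_\lambda(y)$.

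Write $R=R(\operatorname{prox}_{\lambda\psi},\mu)$. Lemma 3 gives $\frac12\mathbb E_\mu\|g_{\lambda\psi}\|^2\le\|\mu\|^2+\kappa^2R$ and $\mathbb E_\mu Q_\lambda\le\kappa^2(n+R)$. The claim follows from $\kappa^2<4$. ∎

### A.3 Proof of Theorem 1

To each triple $(\mu,m,\lambda)$, attach the integer $\ell=\lfloor L(\mu)\rfloor\ge1$ and the bound

$$
B=5R(\operatorname{prox}_{\lambda\psi_m},\mu)+4\Delta_m+28\ell+46.
$$

By Lemma 2, it suffices to treat finitely many triples $(\mu_i,m_i,\lambda_i)$ with positive weights.

**The estimator.** Group the triples into classes according to $(m,\ell)$. Let $\bar q_{m,\ell}$ be the mixture of the densities $\gamma(\cdot-\mu_i)$ in a class, with the weights normalized within that class. Let $\bar q$ be the probability density proportional to $\sum e^{-\Delta_m-\ell}\bar q_{m,\ell}$, summed over nonempty classes. The coefficients sum to at most one. As in the usual coding argument (Barron and Cover, 1991),

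$$
\bar q\ge e^{-\Delta_m-\ell}\,\bar q_{m,\ell}. \tag{8}
$$

Take $T$ and $f$ from Lemma 1. It is enough to prove the averaged risk bound for this $f$ within each class.

Fix a class, with normalized weights $w_i$. Put $\rho^2=e^\ell$ and $\delta=\rho^{-2}$, so that $n+\|\mu_i\|^2\le\rho^2$ throughout the class. Let $F_i$ and $a_i$ be given by Lemma 6 for $\psi_m$ and $\lambda_i$. For the rest of the proof, $\mathbb E$ refers to drawing $i$ from $w$ and then $y=\mu_i+\xi$. Write

$$
\bar R=\sum_iw_iR(\operatorname{prox}_{\lambda_i\psi_m},\mu_i).
$$

Lemma 5 and (8) give

$$
\sum_iw_iR(f,\mu_i)\le4\bar R+1+4\Delta_m+4\ell+4\,\mathbb E\log\frac{q_{F_i}(y)}{\bar q_{m,\ell}(y)}. \tag{9}
$$

**The likelihood term.** Define

$$
r_i(y)=\frac{w_i\gamma(y-\mu_i)}{\bar q_{m,\ell}(y)},\qquad N_i(y)=\lfloor\rho^4a_i(y)\rfloor,\qquad\pi(k)=\frac1{3(1+|k|)^2}.
$$

Then $\sum_ir_i=1$ and $\sum_{k\in\mathbb Z}\pi(k)\le1$. Also, $\nabla\log r_i=\mu_i-\sum_jr_j\mu_j$ has norm at most $2\rho$.

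Change variables separately for each $i$, writing $y_i=F_i^{-1}(z)$:

$$
\mathbb E\Big[\frac{q_{F_i}(y)}{\bar q_{m,\ell}(y)}\,\pi(N_i(y))\Big]=\int\sum_ir_i(y_i)\,\pi(N_i(y_i))\,\gamma(z)\,dz. \tag{10}
$$

Fix $z$ and $k$. If $N_i(y_i)=N_j(y_j)=k$, then Lemma 6(i) gives $\|y_i-y_j\|\le\sqrt2/\rho$. Consequently $r_i(y_i)\le e^3r_i(y_j)$. Holding one such $j$ fixed and summing over $i$, we obtain

$$
\sum_{i:\,N_i(y_i)=k}r_i(y_i)\le e^3.
$$

So (10) is at most $e^3$. Jensen's inequality, used twice, and Lemma 6(ii) now yield

$$
\begin{aligned}
\mathbb E\log\frac{q_{F_i}(y)}{\bar q_{m,\ell}(y)}
&\le3+\log3+2\log\big\{2+8\rho^4(\rho^2+\bar R)\big\}\\
&\le3+\log300+6\ell+2\log(1+\bar R).
\end{aligned}
$$

Insert this in (9). Since $8\log(1+x)\le x+10$ for $x\ge0$, and $11+4(3+\log300)<46$,

$$
\sum_iw_iR(f,\mu_i)\le5\bar R+4\Delta_m+28\ell+46.
$$

This is the required average bound. Lemma 2 provides a proximal map $\operatorname{prox}_\phi$ that satisfies every individual bound. ∎

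### A.4 Proof of Theorem 2

Apply Lemma 2 to the pairs $(\mu,m)$, with bounds $4R(\operatorname{prox}_{\psi_m},\mu)+4\Delta_m$. Given finitely many weighted pairs, group them by $m$. Form the class densities $\bar q_m$ and a mixture $\bar q\ge e^{-\Delta_m}\bar q_m$ as above, and take $f$ from Lemma 1.

Within class $m$, the map $F$ in (4) does not depend on the mean. Therefore

$$
\int\bar q_m\log\frac{q_F}{\bar q}\le\Delta_m+\int\bar q_m\log\frac{q_F}{\bar q_m}\le\Delta_m.
$$

Average Lemma 5 over the class and let $\delta\downarrow0$, noting that $f$ does not depend on $\delta$. This verifies the hypothesis of Lemma 2. ∎

### A.5 Proof of Theorem 3

Fix $\mu$ and $m$, and write $f_\lambda=\operatorname{prox}_{\lambda\psi_m}$. The argument leading to (7), applied to the 1-strongly convex objective defining $f_\lambda(y)$, gives

$$
\|f_{\lambda'}(y)-f_\lambda(y)\|^2\le\|y-f_{\lambda'}(y)\|^2-\|y-f_\lambda(y)\|^2,\qquad\lambda<\lambda'. \tag{11}
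$$

For $k\ge1$, let $I_{m,k}$ be the interval of those $\lambda$ for which $k-1\le\mathbb E_\mu\|y-f_\lambda(y)\|^2<k$. In each nonempty interval choose a point $\lambda_k$, and put

$$
r_{m,k}=R(f_{\lambda_k},\mu)^{1/2},\qquad G_{m,k}(y)=\inf_{\lambda\in I_{m,k}}\|f_\lambda(y)-\mu\|.
$$

Note that $k\le1+2n+2r_{m,k}^2$.

By (11) and monotone convergence, $\mathbb E_\mu\sup_{\lambda\in I_{m,k}}\|f_\lambda-f_{\lambda_k}\|^2\le1$. Hence $(\mathbb E_\mu G_{m,k}^2)^{1/2}\ge r_{m,k}-1$. The function $G_{m,k}$ is 1-Lipschitz, so its variance is at most one, and $\mathbb E_\mu G_{m,k}\ge r_{m,k}-2$.

Let $W_{m,k}=(\mathbb E_\mu G_{m,k}-G_{m,k})_+$. Gaussian concentration gives $\mathbb P(W_{m,k}>t)\le e^{-t^2/2}$, and so $\mathbb E e^{W_{m,k}^2/4}\le2$. The variable

$$
U=\sum_{m,k}\frac{e^{-\Delta_m}}{k(k+1)}\,e^{W_{m,k}^2/4}
$$

therefore has mean at most 2. Simultaneously for all $(m,k)$,

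$$
r_{m,k}^2\le3(G_{m,k}^2+W_{m,k}^2+4),\qquad W_{m,k}^2\le4\{\Delta_m+2\log(k+1)+U\}.
$$

Use $\log(k+1)\le\log(2n+2)+\log(1+r_{m,k}^2)$ and $24\log(1+x)\le x/2+C$ to obtain

$$
r_{m,k}^2\le C\{G_{m,k}^2+\Delta_m+U+1+\log n\}.
$$

Evaluate this at $\hat m$ and the index $\hat k$ with $\hat\lambda\in I_{\hat m,\hat k}$. Then $G_{\hat m,\hat k}^2$ is at most the loss of the rule. For every outcome, Theorem 1 gives $\mathcal R(\Phi,\mu)\le5r_{\hat m,\hat k}^2+4\Delta_{\hat m}+74L(\mu)$. Taking expectations completes the proof. ∎

## Appendix B. Proof of Theorem 4

### B.1 Part (a)

Put $N=\lfloor n^{1/5}\rfloor$, $r=\sqrt{\log N}$ and $D=\sqrt{n-N}$. For $\theta$ in the probability simplex of $\mathbb R^N$, let $\tau(\theta)=\sum_jj\theta_j/N$. On $\mathbb R^N\times\mathbb R^{n-N}$, define

$$
\Omega(r\theta,w)=\frac1{2N}\sum_jj^2\theta_j\quad\text{if }\theta\text{ is in the simplex and }\|w\|\le\tau(\theta),
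$$

and set $\Omega=\infty$ elsewhere. This function is closed and convex.

Take $\mu_k=(re_k,0)$ and $\lambda=D/k$, and split $\xi=(\xi',\xi'')$. When $\|\xi''\|\ge1$, minimizing over $w$ leaves the convex objective

$$
\tfrac12\|re_k+\xi'-r\theta\|^2+\tfrac12\big(\|\xi''\|-\tau(\theta)\big)^2+\frac D{2Nk}\sum_jj^2\theta_j.
$$

At $\theta=e_k$, and for $j\ne k$, its $j$th partial derivative minus its $k$th is at least

$$
\frac{D(j-k)^2}{2Nk}-2r\|\xi'\|_\infty-\big|\|\xi''\|-D\big|-1.
$$

The first term is at least $n^{1/10}/3$ for large $n$. By Gaussian concentration, with probability $1-o(1/n)$ we have $\|\xi''\|\ge1$ and all these differences are positive. The minimizer then has $\theta=e_k$, and its loss is at most 1. The loss never exceeds $2r^2+1$. Hence $\mathcal R^*(\mu_k)\le2$ for all $k$ once $n$ is large.

For uniform $k$, the mutual information between $k$ and $y$ is at most $r^2/2=\frac12\log N$. By Fano's inequality, any rule for identifying $k$ errs with probability at least $1/3$ for large $n$. The means are $\sqrt2\,r$ apart. Every estimator therefore has average risk at least $r^2/6\ge\frac1{40}\log n$. ∎

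### B.2 Part (b)

Choose $t\ge1$, depending only on $A$, large enough that $t^2\ge12(8A+1)$ and

$$
(1-\epsilon)\,\mathbb P(t\le\xi_1\le t+1)\ge\epsilon,\qquad\text{where }\epsilon=e^{-t^2}.
$$

For $S\subseteq\{1,\dots,n\}$, put $\mu_S=t\sum_{j\in S}4^je_j$. Since $\log16<3$, we have $L(\mu_S)\le3n$ for large $n$.

List the subsets as $S_1,\dots,S_{2^n}$ in increasing order of $\sum_{j\in S}2^j$. Let $\mathcal C_k$ be the convex hull of $\mu_{S_1},\dots,\mu_{S_k}$, and define

$$
\Omega(x)=\sum_kM^{2k}\operatorname{dist}(x,\mathcal C_k),
$$

with $M$ to be chosen.

**The oracle risk.** Fix $S=S_k$, take $\lambda=M^{1-2k}$, and let $\hat x$ be the fit. Comparing its objective with that of $\mu_S$ gives

$$
\tfrac12\|y-\hat x\|^2+M\operatorname{dist}(\hat x,\mathcal C_k)\le\tfrac12\|\xi\|^2+O(1/M),
$$

where the last term is deterministic. As $M\to\infty$, every limit point $x$ of $\hat x$ thus lies in $\mathcal C_k$ and satisfies $\|x-\mu_S\|^2\le2\langle\xi,x-\mu_S\rangle$.

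Define $z$ recursively by $z_j=\xi_j$ for $j\notin S$, and $z_j=\sum_{i<j}4^{i-j}|z_i|$ for $j\in S$. If $S'$ precedes $S$, the largest index $j$ at which they differ belongs to $S$. Hence

$$
\langle z,\mu_{S'}-\mu_S\rangle\le t\Big(-4^jz_j+\sum_{i<j}4^i|z_i|\Big)=0.
$$

It follows that $\langle z,x-\mu_S\rangle\le0$, and so $\|x-\mu_S\|\le2\|\xi-z\|$.

By induction, $\mathbb Ez_j^2\le1$. For $j\in S$, the variable $z_j$ is independent of $\xi_j$. Thus $\mathbb E\|\xi-z\|^2\le2|S|$. The losses are dominated by $(2\|\xi\|+1)^2$ for large $M$. By the reverse Fatou lemma, we can fix $M$ so that $\mathcal R^*(\mu_S)\le8|S|+1$ for every $S$.

**The risk of a 1-Lipschitz estimator.** Include each $j$ in $S$ independently with probability $\epsilon$, and put $u=\mathrm{id}-f$. The coordinate $u_j$ is nondecreasing in $y_j$, and $f_j(y)-(\mu_S)_j=\xi_j-u_j(y)$. Condition on the other coordinates of $y$, which are independent of $(\mathbf 1_{j\in S},\xi_j)$. There are two cases.

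- If $u_j\le t/2$ at $y_j=t+1$, the absolute error is at least $t/2$ on the event $\{j\notin S,\ t\le\xi_j\le t+1\}$.
- Otherwise it is at least $t/2$ on the event $\{j\in S,\ -1\le\xi_j\le0\}$, because there $y_j\ge4t-1\ge t+1$.

Each event has probability at least $\epsilon/3$. Therefore

$$
\mathbb E\{R(f,\mu_S)-A\,\mathcal R^*(\mu_S)\}\ge\frac{n\epsilon t^2}{12}-A(8\epsilon n+1)\ge\epsilon n-A.
$$

The claim follows with $c_A=\epsilon/2$. ∎

### B.3 Part (c)

Here $\mathcal R^*(0)=0$ and $\mathcal R^*(\mu)\le n$. The hypothesis gives $R(f,0)\le B(1+\log n)$.

For $n\ge2$, draw $\mu\sim N(0,(n-1)I)$. Then $v=y/\sqrt n$ is standard Gaussian and $\mathbb E[\xi\mid y]=y/n$. The map $u=\mathrm{id}-f$ is monotone, and $y-v$ is a positive multiple of $v$. Hence

$$
\mathbb E\langle u(y),v\rangle\ge\mathbb E\langle u(v),v\rangle\ge n-\sqrt{nR(f,0)}.
$$

By conditional orthogonality and Cauchy–Schwarz,

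$$
\mathbb ER(f,\mu)=n-1+\mathbb E\|u(y)-y/n\|^2\ge n-1+\big(\sqrt n-1-\sqrt{R(f,0)}\big)_+^2.
$$

The right side is $(2-o(1))n$. By the hypothesis and Jensen's inequality, the left side is at most $An+B(1+2\log n)$. Thus $A\ge2$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Corollary 1

Take $\sigma=1$ and put $\Delta_S=\log\binom p{|S|}+|S|+2$. Give $\Omega_{S,\infty}$ the weight $\Delta_S$. For integers $i,k\ge1$, give $\Omega_{S,\exp(i/k)}$ the weight $\Delta_S+\log\{i(i+1)k(k+1)\}$. These weights satisfy (A3). Let $\Phi$ be the penalty from Theorem 1. Since $\log\binom p{|S|}\le|S|\log(ep/|S|)$, the case $c=\infty$ is immediate.

For finite $c$, choose $k=\lceil n+\|\mu\|^2\rceil$, $i=\lfloor k\log c\rfloor+1$ and $c'=e^{i/k}$. Then $c<c'\le ce^{1/k}$.

Let $b$ and $b'$ be the estimators for $\lambda\Omega_{S,c}$ and $\lambda\Omega_{S,c'}$, and put $W(b)=\sum_{j\notin S}\omega_j(b_j)$. Comparison with the zero vector gives $\lambda cW(b)\le\|y\|^2/2$. Each objective exceeds its minimum by at least half the squared distance between the fitted vectors. Adding these two inequalities yields

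$$
\|Zb-Zb'\|^2\le\lambda(c'-c)\{W(b)-W(b')\}\le\tfrac12(e^{1/k}-1)\|y\|^2\le\|y\|^2/k.
$$

The expectation is at most one, so $\mathcal R(\lambda\Omega_{S,c'},\mu)\le\frac65\mathcal R(\lambda\Omega_{S,c},\mu)+6$. Since $i+1\le2k(1+\log c)$, the weight of this candidate is at most $\Delta_S+2\chi(c)+CL(\mu)$. Theorem 1 gives the result. ∎

### C.2 Proof of Proposition 1

Enumerate $\{-1,1\}^{n-2}$ as $v_1,\dots,v_K$. For $M>1$, let the $i$th columns of $Z_1$ and $Z_2$ be $(v_i,M,Mi)$ and $-(0,M,Mi)$. Define

$$
\omega_1(\theta)=\sum_iM^{2i}\theta_i,\qquad\omega_2(\theta')=\sum_iM^{-2i}\theta'_i
$$

on $[0,1]^K$, with value $\infty$ elsewhere.

For $\mu=(v_k,0,0)$, take $\lambda=M^{-2k-1}$ and $c=M^{4k}$. Let $(\theta,\theta')$ be a minimizer, with fit $\hat x$. Comparison with $(e_k,e_k)$ gives

$$
\tfrac12\|y-\hat x\|^2+M\sum_{i>k}\theta_i+M\sum_{i<k}\theta'_i\le\tfrac12\|\xi\|^2+\frac2M. \tag{12}
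$$

Fix $\xi$ and let $M\to\infty$. By (12), $\hat x$ stays bounded, and hence so does

$$
\hat x_n-k\hat x_{n-1}=M\sum_i(i-k)\theta_i+M\sum_i(k-i)\theta'_i.
$$

The positive terms on the right are bounded by (12), so the negative terms are bounded too. Thus $\theta_i=O(1/M)$ for all $i\ne k$.

Every limit point $x$ of $\hat x$ therefore lies in the three-dimensional space $V=\operatorname{span}(v_k)\times\mathbb R^2$ and satisfies $\|y-x\|\le\|\xi\|$. It follows that $\|x-\mu\|\le2\|P_V\xi\|$, where $P_V$ is the orthogonal projection onto $V$. The losses are dominated by $(2\|\xi\|+2)^2$, so the upper limit of the risk is at most 12. For large $M$, the risk is at most 13 for every $k$.

Finally, draw $k$ uniformly. In each of the first $n-2$ coordinates, any estimator misses the correct sign with probability at least $\mathbb P(\xi_1>1)>0.15$. Each such error contributes at least one to the loss. The average risk is therefore at least $0.15(n-2)$. ∎
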